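# The Longest Risk-Averse Mission of a Fast Robot in a Dilute Field of Randomly Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a fast robot can keep its collision risk small among randomly moving obstacles. The obstacles form a Poisson field of low intensity $\lambda$ in $\mathbb R^d$. They have bounded speed, are large compared with their motion in one time step, and drift from known nominal trajectories through centered, nondegenerate discrete noise. Risk is measured by conditional value-at-risk (CVaR), entropic value-at-risk (EVaR), or any coherent risk measure with a uniformly integrable risk envelope. Suppose that $d\ge3$ and that the robot is faster than the obstacles by a sufficiently large constant factor. We prove that the logarithm of the longest admissible mission is $\lambda^{-2/(d-1)}$, up to powers of $\ln(1/\lambda)$. If one policy must serve all independent, identically distributed obstacle motions of bounded speed, the answer is $\lambda^{-1/(d-1)}$, with the same precision. The lower bounds are attained by a polynomial-time receding horizon waypoint follower. The upper bounds hold for every causal policy and every finite robot speed. They rest on a deterministic theorem: in every dimension, $n(\ln n)^{O(1)}$ suitably placed slow pursuers can intercept a fast robot within $2n$ steps.

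## 1. Introduction

Aerial and ground robots are expected to work for long periods among vehicles and people whose motion can only be predicted approximately. A planner that is very safe at each step may still be unsafe over such a mission. A designer therefore needs to know how long a mission can last at a given risk level, and whether the limit comes from the planner or from the environment.

Coherent risk measures [2, 3] are a standard way to express safety in model predictive control (MPC). Randomly moving obstacles were handled with CVaR constraints in [4] and with EVaR constraints in [5]. Dixit, Ahmadi and Burdick [1] treated general coherent risk measures, process noise and discrete obstacle noise through a mixed-integer program. Their guarantees are recursive feasibility with confidence $\alpha$ per step, and task completion with a confidence that decays geometrically in the number of steps. They observed far fewer failures than their bound allows and left its tightness open. Closed-loop guarantees for linear MPC with risk constraints were recently studied in [6]. These works analyze particular schemes, and do not determine what the best causal policy can achieve.

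Limits of this kind have been studied in random obstacle fields. Karaman and Frazzoli [7] found a critical speed for flight through a static Poisson forest. Sidoravicius and Stauffer [8] showed that infinite collision-free trajectories of bounded speed exist among random walkers of low density. The existence of such a trajectory does not give a causal policy for following it. Survival among moving traps was analyzed for an uncontrolled walker in [9] and for a simple evasion rule in [10].

The worst-case version is a pursuit game. Balister, Bollobás, Narayanan and Shaw [11] proved that a sufficiently fast robber on the $m\times m$ grid evades $\exp(c\ln m/\ln\ln m)$ cops. Gillott [12] showed that, at speed two, the number of cops needed lies between $\Omega(m^{0.03})$ and $O(m^{0.999})$. Infinite speed was treated in [13]. In dimension $d$, the obvious way to catch a fast robber is to sweep with a wall of $m^{d-1}$ cops.

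This paper determines the longest mission $T^*$ in a Poisson field of intensity $\lambda\to0$. As in [1], the obstacles have nominal trajectories, random rotations and discrete translation noise. Here the noise accumulates, so predictions degrade with time. Under the assumptions of Section 3, for $d\ge3$ and a sufficiently large constant speed ratio, we prove

$$\ln T^*=\lambda^{-2/(d-1)}\quad\text{and}\quad\ln T^*_{\rm rob}=\lambda^{-1/(d-1)},\qquad\text{up to powers of }\ln(1/\lambda).$$

Here $T^*_{\rm rob}$ is the distributionally robust mission length, for which no motion model is available. In three dimensions the two answers are $1/\lambda$ and $1/\sqrt\lambda$. In the plane we obtain the same exponents in the limit of large speed ratio.

The exponents arise because obstacles need not surround the robot. We show that about $n$ slow pursuers suffice at distance scale $n$, *whatever the dimension*. The field supplies that many once $\lambda n^d\approx n$, and they take $O(n)$ prescribed steps each with probability $e^{-O(n^2)}$. Our planner shows that no substantially more likely accident is unavoidable. As a by-product, $m(\ln m)^{O(1)}$ cops catch a robber of any fixed speed on a grid of side $m$ in any fixed dimension.

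Several tools are borrowed. Evasion on a hierarchy of scales comes from the three-dimensional angel problem [14, 15] and was used in [11, 12]. We control its loss of speed by a Calderón–Zygmund stopping argument. Our watch list is analyzed like the cup game of [16]. The predictability of a Lipschitz path at most scales underlies [17, 18, 19], and enumerating a few prediction errors is familiar from searching with lies [20].

Section 2 collects background and Section 3 states the problem. Section 4 presents the planner and its guarantees. Section 5 proves the upper bounds and the main theorem, and Section 6 concludes. Lemmas and propositions are proved in the Appendix.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(a,r)$ for a closed ball, and $[a,a']$ for a segment. Time is an integer, $l$ indexes obstacles, and $j$ indexes scales. We put $\Lambda=\ln(1/\lambda)$. Positive constants $c,C$ may change between occurrences and may depend on all fixed data, but not on $\lambda$ or the mission length. The relation $f\asymp g$ means $cg\le f\le Cg$.

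## 2. Preliminaries

### 2.1. Coherent risk measures

We use coherent risk measures in dual form, $\rho(X)=\sup_{Q\in\mathcal Q}\mathbb E_QX$, where the risk envelope $\mathcal Q$ consists of probability measures.

**Definition 1 (Uniformly integrable envelope).** The envelope is *uniformly integrable* if there is a nondecreasing function $\phi$, with $\phi(p)\to0$ as $p\to0$, such that $Q(A)\le\phi(\mathbb P(A))$ for all events $A$ and all $Q\in\mathcal Q$.

For $\mathrm{CVaR}_{1-\alpha}$ one can take $\phi(p)=p/(1-\alpha)$. For $\mathrm{EVaR}_{1-\alpha}(X)=\inf_{z>0}z^{-1}\ln\big(\mathbb Ee^{zX}/(1-\alpha)\big)$, the choice $z=\ln(1/p)$ gives $\phi(p)=\ln(2/(1-\alpha))/\ln(1/p)$. The total variation measure in [1] has a worst-case component and is excluded. If $0\le X\le r$, then

$$1-\phi\big(\mathbb P(X<1)\big)\le\rho(X)\le r\,\phi\big(\mathbb P(X>0)\big).\tag{1}$$

### 2.2. Poisson fields and random walks

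We use four standard facts [21, 22, 23].

- **(F1)** Giving i.i.d. displacements to a Poisson process of intensity $\lambda$ yields a Poisson process of intensity $\lambda$. A Poisson variable $X$ of mean $\nu$ satisfies $\mathbb P(X\ge m)\le\mathbb E\binom Xm=\nu^m/m!\le(e\nu/m)^m$ for integers $m\ge1$. Also $\mathbb P(X\le\nu/2)\le e^{-\nu/8}$, and this holds for sums of independent Bernoulli variables too.
- **(F2)** (Mecke formula.) In an independently marked Poisson process, consider a property of $k$-point sets that depends only on their own points and marks. If the expected number of such sets is $\nu$, the expected number of ordered $L$-tuples of pairwise disjoint such sets is $\nu^L$.
- **(F3)** (Maximal Hoeffding inequality.) If a walk $S$ starts at $0$ and has i.i.d. centered steps of length at most one, then $\mathbb E\exp\big(c\max_{t\le\tau}|S(t)|^2/\tau\big)\le2$, with $c=c(d)$.
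- **(F4)** (Berry–Esseen theorem.) If the steps also have nonsingular covariance $\Sigma$, the probabilities of any convex set under $S(\tau)$ and under $\mathcal N(0,\tau\Sigma)$ differ by at most $C/\sqrt\tau$.

## 3. Problem Statement

The robot is a system

$$x(t+1)=Ax(t)+Bu(t)+D\delta(t),\qquad y(t)=Fx(t)\in\mathbb R^d,\qquad y(0)=0,$$

with $d\ge2$, bounded process noise $\delta$, and hard state and input constraints. A policy is *admissible* if it respects these constraints. We measure length so that an obstacle center moves by at most one unit per step.

**Assumption 1 (Robot).** There are constants $0<v\le\bar v$ and $r_e\ge0$ with the following properties.

1. Every admissible policy has $|y(t+1)-y(t)|\le\bar v$.
2. Let $p$ be a reference with $p(0)=0$ and $|p(t+1)-p(t)|\le v$, where $p(t+1)$ is announced at time $t$. An admissible tracking controller keeps $|y(t)-p(t)|\le r_e$ for every such reference and all process noise.

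For example, let $y(t+1)=y(t)+u(t)+\delta(t)$ with $|u|\le\bar u$ and $|\delta|\le\bar\delta<\bar u$. The controller $u(t)=p(t+1)-y(t)$ gives $v=\bar u-\bar\delta$, $\bar v=\bar u+\bar\delta$ and $r_e=\bar\delta$.

**Assumption 2 (Obstacle field).** Obstacle $l$ occupies $\mathcal O_l(t)=a_l(t)+R_l(t)\bar{\mathcal O}$, where $R_l(t)$ is a random rotation and $\bar{\mathcal O}$ is a convex polytope with

$$\mathbb B(0,8d+9)\subset\bar{\mathcal O}\subset\mathbb B(0,r_+).$$

The centers $a_l(0)$ form a Poisson process of intensity $\lambda$. The paths $a_l(\cdot)-a_l(0)$ are i.i.d., are independent of the initial centers, and have steps of length at most one.

**Assumption 3 (Nominal trajectories and discrete noise).** The centers satisfy

$$a_l(t)=\bar a_l(t)+S_l(t),\qquad S_l(t)=w_l(0)+\dots+w_l(t-1).$$

The nominal displacements $\bar a_l(\cdot)-a_l(0)$ are i.i.d. with an arbitrary law. The $w_l(t)$ are i.i.d., with mean zero, nonsingular covariance and finite support $W\subset\mathbb B(0,1)$. Initial centers, nominal displacements and noise are mutually independent.

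Under Assumption 3, the convex hull of $W$ contains $\mathbb B(0,\omega)$ for some $\omega>0$. The prediction made at time $t$ for time $t'$ is

$$a_l(t'|t)=\bar a_l(t')+S_l(t).$$

For fixed $t,t'$, these predictions form a Poisson process of intensity $\lambda$, by (F1).

A *causal policy* may use a random seed, the past and present of the robot and of all obstacles, and, under Assumption 3, all nominal trajectories for all time. The seed, the process noise and the rotations are jointly independent of the centers and nominal trajectories.

Following [1], we measure a violation by the distance to the safe set. We take its largest value over the mission:

$$Z_T=\max_{t\le T}\ \max_l\ \operatorname{dist}\big(y(t),\mathbb R^d\setminus\mathcal O_l(t)\big)\in[0,r_+].$$

**Problem 1.** Fix a tolerance $\epsilon\in(0,1)$ and a coherent risk measure satisfying Definition 1 with a fixed $\phi$. Determine the growth, as $\lambda\to0$, of the following quantities.

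- $T^*$ is the supremum of those $T$ for which some admissible causal policy has $\rho(Z_T)\le\epsilon$, for a given model satisfying Assumptions 1–3.
- $T^*_{\rm rob}$ is the supremum of those $T$ for which one admissible causal policy has $\rho(Z_T)\le\epsilon$ under every law of obstacle paths allowed by Assumption 2.

These definitions impose no task, so the upper bounds apply whatever the task is. Our planner also follows waypoints.

## 4. Receding Horizon Planning on Many Scales

The planner generates the reference $p$ through a hierarchy of levels. Each level plans one straight leg and passes points on it to the level below as targets. Fine levels treat every obstacle as an adversary. Coarse levels cannot do so, because there are too many obstacles in range, and they see only a watch list.

### 4.1. Straight moves and dodges

Let $c_*=c_*(d)\in(0,1)$ be the constant of Lemma 1 below. For an integer $M\ge35\sqrt d$, put

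$$q=\min\{M,c_*M^{d-1}\},\qquad\gamma=\frac{\ln q}{\ln M},\qquad\eta=10^{-4},\qquad\Gamma=\frac12\Big(\frac M{8\sqrt d}\Big)^d.$$

If $d\ge3$, we take $M\ge1/c_*$, so that $\gamma=1$. If $d=2$, then $\gamma\to1$ as $M\to\infty$, and we take $M$ large enough that $\gamma\ge3/4$. Throughout this section,

$$v\ge400M.\tag{2}$$

Fix an integer $r_0\ge\max\{v,r_++r_e\}$ and let $r_j=r_0M^j$. For an integer $J$ chosen below, write $s=r_J$. The *model-free planner* has levels $0,\dots,J$. The *predictive planner* has levels $0,\dots,2J$. In both cases $r_*$ denotes the scale of the top level.

Every obstacle is *visible* at levels $j\le J$. At levels $j>J$, only obstacles on the watch list are visible. Let $\mu_j^t(E,r)$ be the number of obstacles visible at level $j$ whose centers are within distance $r$ of the set $E$ at time $t$.

For $j\ge1$, let $\mathcal H_j=r_{j-1}\mathbb Z^d\cap\mathbb B(0,2r_j)$. A point $z$ is *open* at level $j$ and time $t$ if at most $\Gamma$ vectors $h\in\mathcal H_j$ satisfy

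$$\mu_j^t\big([z,z+h],12r_{j-1}\big)\ge q^{j-1}/4.\tag{3}$$

Each level stores its last target $g_j$. Each level $j\ge1$ also stores the end $z_j$ of its last leg. All of these points are initially $0$.

> **Algorithm 1.** $\mathrm{Move}(j,g)$, called at time $t$.
>
> 1. If $j=0$, slide $p$ to $g$ at constant velocity in $\lceil r_0/v\rceil$ steps, set $g_0\leftarrow g$, and return.
> 2. (*Straight move.*) If $\mu_j^t(g,10r_j)<q^{j-1}/4$, set $h=g-g_j$.
> 3. (*Dodge.*) Otherwise choose $h\in\mathcal H_j$ with $|z_j+h-g|\le r_j/8$ such that
>    - (a) $\mu_j^t([z_j,z_j+h],11r_{j-1})<q^{j-1}/2$;
>    - (b) $\mu_j^t([z_j+\eta h,z_j+h],11r_{j-1})\le\eta q^{j-1}$;
>    - (c) $z_j+h$ is open.
> 4. Cut the leg $[z_j,z_j+h]$ into $\lceil|h|/r_{j-1}\rceil$ equal parts. Set $z_j\leftarrow z_j+h$ and $g_j\leftarrow g$. Call $\mathrm{Move}(j-1,\cdot)$ on the far endpoint of each part, in order.

The top level is called on successive *waypoints*. These form any infinite sequence starting from $0$ with consecutive distances in $[r_*/2,r_*]$. If Step 3 has no solution, the planner is *infeasible* and $p$ stops.

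A straight move preserves the offset $z_j-g_j$, so $|z_j-g_j|\le r_j/8$ always holds. Condition (a) protects the next level, (c) protects the next dodge, and (b) prevents the robot from losing speed at every scale.

### 4.2. The watch list

For the predictive planner, set

$$k=\Big\lfloor\frac\eta4\Big(\frac{q^2}M\Big)^J\Big\rfloor,\qquad L=\text{the largest power of two not exceeding }\frac{c_1s}{\ln s},\qquad N=Ls,$$

and let $J$ be the largest integer with $\lambda(s\ln s)^d\le c_0k$. For the model-free planner, let $J$ be the largest integer with $\lambda s^d\le c_0q^J$. The constants $c_0,c_1$ are sufficiently small. We always take $\lambda$ small enough that $s$ is large.

The $i$th *epoch* is the time interval $[iN,(i+1)N)$. Each epoch with $i\ge1$ has its own list, which is started at time $t_0=(i-1)N$. Round $p(t_0)$ to a point $\xi_0\in\mathbb Z^d$, called the *anchor*. The *pool* consists of the obstacles with $a_l(t_0)\in\mathbb B(\xi_0,3vN)$.

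A *group* is a set $G$ of $k$ obstacles. Its predicted radius is

$$\operatorname{rad}_t(G)=\min_{\xi,t'}\Big(\frac1k\sum_{l\in G}|a_l(t'|t)-\xi|^2\Big)^{1/2},\tag{4}$$

where $\xi$ ranges over $\mathbb Z^d\cap\mathbb B(\xi_0,3vN)$ and $t'$ over the epoch.

At each multiple of $s$ in $(t_0,t_0+2N)$, consider the groups of pool obstacles not yet on this list. If there are any, enroll one of least radius. This happens before any call made at the same time. Delete the list when its epoch ends. The *watch list* is the union of the existing lists, of which there are at most two.

Since $L\le M^J$, the watch list has at most $4kL<q^{2J}$ members. For $J<j\le2J$, at most $2kM^{j-1-J}\le\eta q^{j-1}$ obstacles are enrolled in $r_{j-1}$ consecutive steps. Obstacles have speed at most one. Hence, at every level $j\ge1$,

$$\#\{l:\ l\text{ is visible and within }r\text{ of }E\text{ at some time in }[t,t+r_{j-1}]\}\le\mu_j^t(E,r+r_{j-1})+\eta q^{j-1}.\tag{5}$$

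The list is meant to maintain the following condition:

$$\text{fewer than }k\text{ unlisted obstacles have centers within }12s\text{ of }p(t).\tag{6}$$

### 4.3. Properties of the planner

Level $j\ge1$ is *ready* at time $t$ if $z_j$ was open at some time in $[t-r_{j-1},t]$. A call $\mathrm{Move}(j,g)$ at time $t$ is *proper* if levels $1,\dots,j$ are ready and

$$r_j/2\le|g-g_j|\le r_j,\qquad\mu_j^t(g,10r_j)<q^j.$$

**Lemma 1 (A dodge exists).** There is $c_*=c_*(d)\in(0,1)$ such that, if $q\le c_*M^{d-1}$, Step 3 has a solution in every proper call that reaches it.

*Proof.* See Appendix A. ∎

**Lemma 2 (Speed is preserved across scales).** Consider a proper call at level $j$ and time $t$. For the predictive planner, suppose that (6) holds on $[t,t+r_j]$. Then all calls nested in it are proper, and no collision occurs during it. It lasts at most $200r_j/v$ steps, leaves levels $1,\dots,j$ ready, and ends with $|p-g|\le r_j/7$.

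*Proof.* See Appendix B. ∎

**Lemma 3 (The watch list catches every crowd).** Let Assumptions 2 and 3 hold. Let $p$ start at $0$ and have steps of length at most $v$, with any dependence on the obstacles. The probability that (6) fails at some time $t\le T$ is at most $e^{-k}+CT^{d+1}e^{-kL}$.

*Proof.* See Appendix C. ∎

**Proposition 1 (Recursive feasibility and task completion).** Let Assumptions 1 and 2 and inequality (2) hold. For the predictive planner, let Assumption 3 hold as well. Put

$$H=\begin{cases}q^J\asymp\lambda^{-\gamma/(d-\gamma)}&\text{(model-free)},\\ kL\asymp\Lambda^{-1}(\lambda\Lambda^d)^{-2\gamma/(d+1-2\gamma)}&\text{(predictive)}.\end{cases}$$

For small $\lambda$ and every $T\ge1$, the following holds with probability at least $1-C\lambda-Te^{-cH}$. The planner is feasible up to time $T$, and $Z_T=0$. Each waypoint issued by time $T$ is approached to within $r_*/7+r_e$ in at most $200r_*/v$ steps.

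*Proof.* See Appendix D. ∎

**Remark 1.** A term of order $\lambda$ is unavoidable, since the robot may start inside an obstacle. Both planners use a horizon and sensing range of at most $Cs^2\le C\lambda^{-2/(d-1)}$. A dodge tests a constant number of segments. A group of least radius is found by taking, for each pair $(\xi,t')$, the $k$ nearest available predictions. The number of arithmetic operations per step is therefore polynomial in $1/\lambda$ and in the number of obstacles in range.

## 5. Limits of Every Causal Policy

### 5.1. Interception by slow pursuers

In this subsection the steps $w_l(t)\in W$ are chosen by pursuers who know $y(0),\dots,y(t)$. The nominal trajectories are arbitrary and known. The set $W\subset\mathbb B(0,1)$ is finite, and its convex hull contains $\mathbb B(0,\omega)$. Put

$$\beta=\omega/8,\qquad b=8\bar v^2/\beta^2=512\,\bar v^2/\omega^2.$$

**Theorem 4 (Interception).** There is $C_0=C_0(d,\omega,\bar v)$ with the following property. Let $n=2^K\ge(d+1)/\beta$ and $\kappa=C_0n(\ln n)^b$. Tile $\mathbb R^d$ by cubes of diameter $\beta n$. Suppose that, for every $t^*\in(n,2n]$, every cube meeting $\mathbb B(y(0),2\bar vn)$ contains at least $\kappa$ of the predictions $a_l(t^*|0)$.

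Then at most $\kappa$ pursuers can be selected at time $0$ and steered causally so that, for every path $y$ with steps of length at most $\bar v$, one of them satisfies

$$|a_l(t^*)-y(t^*)|\le8(d+1)\qquad\text{for some }t^*\in(n,2n].$$

The steps of each selected pursuer form at most $(d+1)(K+2)$ constant runs.

*Proof.* **Predictability.** Extend $y$ as a constant before time $0$ and after time $2n$. Define

$$V_j(t)=2^{-j}\big(y(t)-y(t-2^j)\big),\qquad E_j(t)=V_j(t)-V_j(t-2^j).$$

We have $V_{j+1}(t)=\frac12\big(V_j(t)+V_j(t-2^j)\big)$. Summing the parallelogram identity over $t\in\mathbb Z$ gives

$$\sum_t|V_{j+1}(t)|^2+\frac14\sum_t|E_j(t)|^2=\sum_t|V_j(t)|^2.$$

This telescopes to $\sum_t\sum_j|E_j(t)|^2\le4\sum_t|V_0(t)|^2\le8n\bar v^2$. Hence some $t^*\in(n,2n]$ has $\sum_j|E_j(t^*)|^2\le8\bar v^2$, and so

$$\#\{j:\ |E_j(t^*)|>\beta\}\le b.\tag{7}$$

**Scripts.** Fix a finite $\beta$-net of $\mathbb B(0,2\bar v)$ that contains $0$. A *script* consists of a time $t^*\in(n,2n]$, a cube meeting $\mathbb B(y(0),2\bar vn)$, and net points $\theta_1,\dots,\theta_K$, at most $b$ of which are nonzero. The number of cubes and the size of the net are bounded independently of $n$. So there are at most $\kappa$ scripts if $C_0$ is large. Greedily assign to each script a distinct pursuer whose prediction $a_l(t^*|0)$ lies in its cube.

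**Steering.** In $m$ steps, a pursuer can shift its prediction for time $t^*$ by any vector $f$ with $|f|\le\omega m$, up to an error of $d+1$. Indeed, write $f/m$ as a convex combination of $d+1$ elements of $W$. Round $m$ times the weights to nonnegative integers with sum $m$, changing each by at most one. This uses at most $d+1$ runs. We say that the pursuer *holds* if $f=0$.

Let $2^{j_0}$ be the least power of two that is at least $(d+1)/\beta$. A pursuer holds until time $t^*-n$. For $j=K,\dots,j_0+1$, it computes at time $t^*-2^j$ the aim point

$$\hat y_j=y(t^*-2^j)+2^j\big(V_j(t^*-2^j)+\theta_j\big).$$

This uses only the past of $y$. During the next $2^{j-1}$ steps, it shifts its prediction to $\hat y_j$ if that point is within $\omega2^{j-1}$, and otherwise holds. It holds for the last $2^{j_0}$ steps before $t^*$, and afterwards repeats its last step.

**One script succeeds.** Take $t^*$ as in (7) and the cube containing $y(t^*)$. Take $\theta_j$ within $\beta$ of $E_j(t^*)$, with $\theta_j=0$ whenever possible. This is a script, and it satisfies

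$$|\hat y_j-y(t^*)|=2^j|\theta_j-E_j(t^*)|\le\beta2^j.$$

We claim that its pursuer obeys

$$|a_l(t^*|t^*-2^j)-y(t^*)|\le3\beta2^j,\qquad j=K,\dots,j_0.$$

For $j=K$ the error is at most $\beta n+d+1\le2\beta n$. If the claim holds for some $j>j_0$, the aim point is within $4\beta2^j=\omega2^{j-1}$ of the prediction. After the shift, the error is at most $\beta2^j+d+1\le3\beta2^{j-1}$. This proves the claim. After the final hold, the error is at most $4\beta2^{j_0}\le8(d+1)$. ∎

**Remark 2 (Fast robber on a grid).** For fixed $d$ and $R$, it follows that $O\big(m(\ln m)^{512dR^2}\big)$ cops catch a robber of speed $R$ on $\{1,\dots,m\}^d$. Take $W=\{0,\pm e_1,\dots,\pm e_d\}$, $\omega=d^{-1/2}$, constant nominal trajectories, and a power of two $n\in[m,2m]$. Place $\lceil\kappa\rceil$ pursuers at an integer point of each of the $O(1)$ cubes within distance $2Rn$ of the grid. Replace each pursuer by a rigid team covering all integer offsets of length at most $8(d+1)$. Finally, project each cop coordinatewise onto the grid. This projection preserves legal moves and captures.

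### 5.2. The longest mission

Random obstacles occasionally carry out the strategy of Theorem 4 by chance. The robot cannot prevent this by staying in sparse regions, because diffusion refills them.

**Proposition 2 (Collision is unavoidable).** Let $d\ge2$ and let Assumption 1 hold, with any finite $\bar v$. For small $\lambda$, every admissible causal policy has $\mathbb P(Z_T<1)\le\lambda$ in each of the following cases.

1. Assumptions 2 and 3 hold, and $\ln T\ge\lambda^{-2/(d-1)}\Lambda^C$.
2. The obstacles follow a suitable law satisfying Assumption 2, which depends on $\lambda$ but not on the policy, and $\ln T\ge\lambda^{-1/(d-1)}\Lambda^C$.

*Proof.* See Appendix E. ∎

We can now answer Problem 1 for fast robots.

**Theorem 5 (Longest mission).** For every $d\ge3$ there is $v_0(d)$ such that, in the setting of Problem 1 with $v\ge v_0(d)$ and $\lambda$ sufficiently small,

$$c\,\Lambda^{-4}\,\lambda^{-2/(d-1)}\le\ln T^*\le\Lambda^C\lambda^{-2/(d-1)},$$

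$$c\,\lambda^{-1/(d-1)}\le\ln T^*_{\rm rob}\le\Lambda^C\lambda^{-1/(d-1)}.$$

The upper bounds hold for every $d\ge2$ and every $v$. For $d=2$ and any $\varepsilon>0$, there is $v_0(\varepsilon)$ such that $v\ge v_0(\varepsilon)$ gives $\ln T^*\ge\lambda^{-2+\varepsilon}$ and $\ln T^*_{\rm rob}\ge\lambda^{-1+\varepsilon}$ for small $\lambda$.

*Proof.* Apply Proposition 1 with $T=\lfloor\lambda e^{cH}\rfloor$. By (1), the risk is at most $r_+\phi((C+1)\lambda)$, which is below $\epsilon$ for small $\lambda$. Moreover $\ln T\ge cH/2$. The model-free planner and its constants do not depend on the law of the obstacle paths, so it gives a bound on $T^*_{\rm rob}$.

For $d\ge3$ we have $\gamma=1$ and $1+2d/(d-1)\le4$. This gives both lower bounds with $v_0=400M$. For $d=2$, the exponents $2\gamma/(3-2\gamma)$ and $\gamma/(2-\gamma)$ tend to $2$ and $1$ as $M\to\infty$.

For $T$ as in Proposition 2, inequality (1) gives $\rho(Z_T)\ge1-\phi(\lambda)>\epsilon$. This proves the upper bounds. ∎

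## 6. Conclusions

For a sufficiently fast robot in dimension at least three, we determined the logarithm of the longest risk-averse mission in a dilute Poisson field, up to logarithmic factors. The exponent is the same for CVaR and EVaR at every fixed confidence level, and it does not depend on the law of the nominal trajectories. Once the speed ratio exceeds a constant, neither more speed nor more sensing or computation improves it. Predictions with diffusive errors double it, compared with having no motion model.

The results are asymptotic. The proof gives a very large $v_0$, and the planner has not been tuned or tested for practical use. We do not determine the powers of the logarithm, the exact planar exponent at a fixed speed, or the exponent for a small speed advantage. Obstacles that interact with each other or react to the robot lie outside the model.

## Appendix A. Proof of Lemma 1

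In this proof, constants depend only on $d$, and lengths are measured in units of $r_{j-1}$. Call $h\in\mathbb Z^d$ a *candidate* if $|z_j+h-g|\le M/8$. This ball contains a cube of side $M/(4\sqrt d)$, so there are at least $2\Gamma$ candidates. Each has $|h|\le5M/4$ and hence lies in $\mathcal H_j$.

Level $j$ is ready. By (5), a vector that did not satisfy (3) when $z_j$ was open now satisfies (a). Thus at most $\Gamma$ candidates violate (a).

Every obstacle counted in (b) or (c) lies in $\mathbb B(g,10M)$, so there are fewer than $q^j$ of them.

If an obstacle centered at $a$ is counted in (b), then $h$ lies within $11/\eta$ of a line through $0$ and $a-z_j$. At most $CM$ candidates do so. Hence at most $q^jCM/(\eta q^{j-1})\le CqM$ candidates violate (b).

For a fixed $h'\in\mathcal H_j$, an obstacle is within $12$ of $[z_j+h,z_j+h+h']$ for at most $CM$ candidates $h$. So at most $CqM\cdot\#\mathcal H_j$ pairs $(h,h')$ give a count of at least $q^{j-1}/4$. Since $\#\mathcal H_j\le C\Gamma$, at most $CqM$ candidates violate (c).

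In total, at most $\Gamma+CqM$ candidates are excluded. This is less than $2\Gamma$ if $q\le c_*M^{d-1}$ and $c_*$ is small. ∎

## Appendix B. Proof of Lemma 2

At the start and at the end of a level-$i$ call, we have $p=g_0$ and $g_{m-1}=z_m$ for $1\le m\le i$. Summing the offsets gives, at both times,

$$|p-g_i|\le\sum_{m=1}^ir_m/8\le r_i/7.\tag{B.1}$$

A proper level-$0$ call starts with no center within $10r_0$ of its target. It lasts at most $2r_0/v\le r_0$ steps, so $p$ stays more than $8r_0$ from every center. No collision occurs.

For $1\le j\le J$, let the *base level* be $0$ and put $\vartheta=2/v$. For $j>J$, let it be $J$ and put $\vartheta=20/v$. We prove the lemma by induction on $j$, together with the sharper statement

$$\text{a dodge lasts at most }5\vartheta r_j,\qquad\text{a straight move lasts at most }10\vartheta r_j.\tag{B.2}$$

In both ranges, a proper call at the base level $i$ lasts at most $\vartheta r_i$. For $i=J$ this follows from (B.2) at level $J$.

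**The nested calls are proper.** The leg satisfies (a) and (c). For a dodge this is Lemma 1. For a straight move, all the sets involved lie in $\mathbb B(g,10r_j)$, which contains fewer than $q^{j-1}/4$ visible centers.

The leg has length in $[r_j/4,5r_j/4]$. It is therefore cut into at most $2M$ parts, each of length in $[r_{j-1}/2,r_{j-1}]$. Suppose the calls made so far at level $j-1$ were proper. By induction, levels $1,\dots,j-1$ are ready, and the elapsed time is at most $2M\cdot200r_{j-1}/v\le r_{j-1}$.

By (a) and (5), fewer than $(\frac12+\eta)q^{j-1}$ obstacles visible at level $j$ lie within $10r_{j-1}$ of the next target. If $j-1=J$, unlisted obstacles must also be counted. The target is within $8s/7$ of $p$, so by (6) they add fewer than $k\le\eta q^J$. In all cases the count is below $q^{j-1}$, and the next call is proper.

The level-$j$ call thus ends without collision within $r_{j-1}$ steps. By (c), it leaves level $j$ ready. It remains to prove (B.2).

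**Decomposition into pieces.** Descend through the nested calls, stopping at each dodge and at the base level. The calls at which we stop are the *pieces*, and they partition the duration of the call. Write $r_P=r_i$ for a piece $P$ of level $i$. By induction, a piece at the base level lasts at most $\vartheta r_P$, and any other piece lasts at most $5\vartheta r_P$.

The leg vector of a straight move equals its change of target. Hence the changes of target of the pieces are positive multiples of $h$ that sum to $h$. Each has length at least $r_P/2$. Therefore

$$\sum_Pr_P\le2|h|.\tag{B.3}$$

For a straight move, $|h|\le r_j$, and (B.2) follows.

For a dodge, we will show that the pieces above the base level have total scale $\sum r_P\le r_j/2$. With (B.3), the duration is then at most $\frac52\vartheta r_j+5\vartheta\cdot\frac12r_j=5\vartheta r_j$, as required.

**Few pieces dodge again.** Call a piece *early* if it is contained in a level-$(j-1)$ call whose target lies in the first fraction $\eta$ of the leg. As in (B.3), the early pieces have total scale at most $2\eta|h|\le3\eta r_j$. Let $\mathcal P$ be the set of the other pieces above the base level.

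A piece $P\in\mathcal P$ of level $i$ is a dodge. So at its start there is a set $A_P$ of at least $q^{i-1}/4$ visible obstacles within $10r_i$ of its target. Levels $i$ and $j$ have the same visibility rule.

A target is within $9r_{i+1}/8$ of the target of its parent call. The balls of radius $10r_i$ about the targets are therefore nested from one level to the next. Hence every member of $A_P$ is, at the start of $P$, within $10r_{j-1}$ of the segment in (b). By (b) and (5),

$$\#\bigcup_{P\in\mathcal P}A_P\le2\eta q^{j-1}.\tag{B.4}$$

We next control the overlap of these sets. Put $\psi_l=\langle a_l-p,h/|h|\rangle$. By (B.1), during any piece $P$ the reference advances in direction $h$ by at least $r_P/2-2r_P/7=3r_P/14$. An obstacle moves by at most $200r_P/v\le r_P/70$. So every $\psi_l$ decreases by at least $r_P/5$ during $P$. On the other hand, $|\psi_l|\le12r_P$ at the start of $P$ whenever $l\in A_P$.

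Let $\sigma_P$ be the total scale of all pieces before $P$. If $A_P$ and $A_{P'}$ intersect, the last two facts give $|\sigma_P-\sigma_{P'}|\le60(r_P+r_{P'})$. Thus pieces whose intervals

$$I_P=[\sigma_P-60r_P,\ \sigma_P+60r_P]$$

are disjoint have disjoint sets $A_P$.

By the Vitali covering lemma, there is a subfamily $\mathcal V\subset\mathcal P$ with disjoint intervals whose threefold enlargements cover $\bigcup_{\mathcal P}I_P$. This union contains the disjoint intervals $[\sigma_P,\sigma_P+r_P)$, so $\sum_{\mathcal P}r_P\le360\sum_{\mathcal V}r_P$.

Write $i(P)$ for the level of $P$. By (B.4), $\sum_{\mathcal V}q^{i(P)-j}\le8\eta$. Since $q\le M$, we have $r_P/r_j\le q^{i(P)-j}$. Hence $\sum_{\mathcal P}r_P\le2880\eta r_j$. Adding the early pieces gives at most $2883\eta r_j<r_j/2$. ∎

## Appendix C. Proof of Lemma 3

Fix an epoch $i\ge1$ and a possible anchor. We exclude two events and then show that (6) holds throughout the epoch.

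**Many tight groups.** Put $\bar r=(13+\log_2L)s$. Call a group *tight* if $\operatorname{rad}_t(G)\le\bar r$ for some $t\in[t_0,t_0+2N]$. For fixed $t,\xi,t'$, the expected number of groups for which the expression minimized in (4) is at most $\bar r$ equals

$$\frac{\lambda^k}{k!}\int\mathbf 1\Big\{\sum_{m=1}^k|x_m|^2\le k\bar r^2\Big\}dx\le\frac{\lambda^ke^k}{k!}\Big(\int_{\mathbb R^d}e^{-|x|^2/\bar r^2}dx\Big)^k\le\Big(\frac{C\lambda\bar r^d}k\Big)^k.$$

This is at most $e^{-2k}$ if $c_0$ is small. There are at most $s^C$ triples $(t,\xi,t')$, and $k\ge cs^{1/2}$. So the expected number of tight groups is at most $e^{-k}$. By (F2), except with probability $e^{-kL}$,

$$\text{there are no }L\text{ pairwise disjoint tight groups.}\tag{C.1}$$

**Large prediction updates.** For $1\le m\le L$ and $t\in[t_0,t_0+2N]$, let

$$\Delta_l(t,m)=\max_{t\le t'\le t+2ms}|S_l(t')-S_l(t)|.$$

We require that, for all such $m,t$ and every set $U$ of $mk$ pool obstacles,

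$$\sum_{l\in U}\Delta_l(t,m)^2\le mks^2/4.\tag{C.2}$$

The noise from time $t_0$ onward is independent of the pool. By (F3), a given $U$ violates (C.2) with probability at most $2^{mk}e^{-cks}$. By (F1), the expected number of sets $U$ is at most $s^{Cmk}$. So (C.2) fails for some $m,t,U$ with probability at most $\exp(CkL\ln s-cks)$. This is at most $e^{-kL}$ if $c_1$ is small.

**The greedy rule.** Assume (C.1) and (C.2). Suppose that this anchor is used and that (6) fails at a time $t^*$ in the epoch. Let $G_0$ consist of $k$ unlisted obstacles within $12s$ of $p(t^*)$. Since $2vN+2N+13s\le3vN$, they belong to the pool, and $f_0:=\operatorname{rad}_{t^*}(G_0)\le13s$.

At least $L$ enrollment times of this list have occurred by $t^*$. The group $G_0$ was available at each of them, so each enrolled a group. Number these groups backwards in time as $G_1,G_2,\dots$, and let $f_m$ be the radius of $G_m$ at enrollment. The groups $G_0,G_1,\dots$ are disjoint, and $G_m$ was enrolled after time $t^*-ms$.

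We claim that, for $2m\le L$,

$$\max\{f_0,\dots,f_{2m-1}\}\le\max\{f_0,\dots,f_{m-1}\}+s.\tag{C.3}$$

Apply (C.2) with $t=t^*-2ms\ge t_0$ and $U=G_0\cup\dots\cup G_{m-1}$. One of these $m$ groups, say $G$, has $\frac1k\sum_{l\in G}\Delta_l(t,m)^2\le s^2/4$. Predictions change only through $S_l$. By Minkowski's inequality, the radius of $G$ therefore varies by at most $s$ on $[t^*-2ms,t^*]$. So this radius never exceeds the right side of (C.3) on that interval.

The group $G$ was still available when $G_m,\dots,G_{2m-1}$ were enrolled. Each of them was chosen with least radius, which proves (C.3).

Iterating (C.3) gives $f_0,\dots,f_{L-1}\le(13+\log_2L)s=\bar r$. This contradicts (C.1).

At most $T$ epochs with $i\ge1$ begin by time $T$, and each has at most $CT^d$ possible anchors. Their total contribution is at most $CT^{d+1}e^{-kL}$. Finally, a failure of (6) in epoch $0$ produces a tight group, defined with anchor $0$ and $t,t'\in[0,N)$. By the first estimate above, this has probability at most $e^{-k}$. ∎

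## Appendix D. Proof of Proposition 1

We have $q^J\asymp s^\gamma$, $k\asymp s^{2\gamma-1}$ and $L\asymp s/\ln s$. The stated orders of $H$ follow from the maximality of $J$. For both planners, $\lambda s^d\le c_0q^J$.

**Initial readiness.** The watch list is empty at time $0$, so levels above $J$ are ready. A level $1\le j\le J$ is ready if $\mathbb B(0,10r_j)$ contains fewer than $m_j=\lceil q^{j-1}/4\rceil$ centers. Let $\nu_j$ be the mean of this count. For small $c_0$,

$$e\nu_j/m_j\le C\lambda r_j^d/q^j\le C\lambda s^d/q^J\le1/2.$$

By (F1), some level fails to be ready with probability at most $\sum_{j\ge1}C\lambda M^{dj}2^{1-m_j}\le C\lambda$.

**Later times.** Put $T'=T+r_*$. For the predictive planner, Lemma 3 gives (6) up to time $T'$, except with probability $C\lambda+C(T')^{d+1}e^{-H}$. The count required for a proper top-level call always holds, because the watch list has fewer than $q^{2J}$ members.

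For the model-free planner, require that at every time up to $T'$, every integer point within distance $vT'+d$ of the origin has fewer than $q^J$ centers within $13s$. By (F1) and the choice of $c_0$, this fails with probability at most $C(T')^{d+1}e^{-H}$. By (B.1), it implies the count required at the top level.

On these events, Lemma 2 applies in turn to every waypoint issued by time $T$ and gives all the assertions. Since $r_*\le s^2$ and $H\ge cs^{1/2}$, the failure probability is at most $C\lambda+T^{d+1}e^{-H/2}$ for small $\lambda$. Finally,

$$\min\{1,T^{d+1}e^{-H/2}\}\le Te^{-H/(2d+2)}.\qquad∎$$

## Appendix E. Proof of Proposition 2

Let $n$ be the least power of two with $\lambda n^{d-1}\ge\Lambda^{b+1}$. Fix a tiling and $\kappa$ as in Theorem 4. Then $\ln n\asymp\Lambda$ and $\kappa=o(\lambda n^d)$. Choose

$$1+\frac1d<\chi<1+\frac1{d-1},\qquad\sigma=n^\chi,\qquad\tau=\lceil\sigma^2\rceil.$$

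**Case 1.** Put $H=n^2\Lambda^{b+1}$ and $T=\lceil e^H\rceil$. Then $\ln T\le\lambda^{-2/(d-1)}\Lambda^C$. Since $Z_T$ increases with $T$, it suffices to treat this value. Divide time into rounds of $\tau+2n$ steps. Let $\mathcal F_t$ contain the centers up to time $t$, together with all nominal trajectories, rotations, process noise and the seed.

*Obstacles are plentiful at scale $\sigma$.* Consider a round starting at $t\le T$. Let $\mathcal D_t\in\mathcal F_t$ be the following event. For every $t^*\in(t+\tau+n,\ t+\tau+2n]$ and every tile within distance $T^2$ of the origin, the concentric cube of side $\sigma$ contains at least $\lambda\sigma^d/2$ predictions $a_l(t^*|t)$.

By (F1), some $\mathcal D_t$ fails with probability at most $T^Ce^{-\lambda\sigma^d/8}$. This is at most $e^{-H}$, because

$$\lambda\sigma^d/H\ge n^{d\chi-d-1}\to\infty.$$

*Diffusion fills every tile.* Condition on $\mathcal F_t$ and suppose that $\mathcal D_t$ holds. During the next $\tau$ steps, the predictions receive independent random walk increments. By (F4), each prediction in the large cube enters the corresponding tile with probability at least

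$$c(n/\sigma)^d-C/\sigma\ge\tfrac c2(n/\sigma)^d,$$

where we used $\chi(d-1)<d$. The number of predictions $a_l(t^*|t+\tau)$ in the tile is thus a sum of independent Bernoulli variables with mean at least $c\lambda n^d$.

There are at most $n^C$ pairs consisting of a time $t^*$ and a tile meeting $\mathbb B(y(t),\bar v(\tau+2n))$. By (F1), with conditional probability at least $1/2$, all their counts are at least $\kappa$. The hypothesis of Theorem 4 then holds at time $t+\tau$, wherever the robot has gone.

*The obstacles intercept by chance.* Select the pursuers of Theorem 4. Condition on $\mathcal F_{t+\tau}$ and on the future of all other obstacles. The policy is now a deterministic function of the pursuers' steps. Playing the pursuit strategy against it therefore determines one sequence of $2n$ steps for each pursuer.

Let $p_*$ be the smallest atom of the noise law. These sequences occur with probability at least $p_*^{2n\kappa}\ge e^{-H/2}$. When they occur, the robot comes within $8d+8$ of a center. By Assumption 2, it penetrates that obstacle to depth at least one.

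Conditioning on the rounds in turn gives, for small $\lambda$,

$$\mathbb P(Z_T<1)\le e^{-H}+\big(1-\tfrac12e^{-H/2}\big)^{\lfloor T/(\tau+2n)\rfloor}\le\lambda.\tag{E.1}$$

**Case 2.** Take $W=\{0,\pm e_1,\dots,\pm e_d\}$ and constant nominal trajectories, and define $b,n,\kappa,\tau$ for this set. The obstacles move independently, according to the following law. In the first $\tau$ steps of each round, the steps are i.i.d. and uniform on $W$. In the last $2n$ steps, each step repeats the previous one with probability $1-1/n$, and is otherwise resampled uniformly. This law satisfies Assumption 2.

A prescribed sequence of $2n$ steps with $O(\ln n)$ runs now has conditional probability at least

$$(1-1/n)^{2n}\big((2d+1)n\big)^{-C\ln n}\ge e^{-C(\ln n)^2}.$$

Put $H=n\Lambda^{b+3}$ and $T=\lceil e^H\rceil$, so that $\ln T\le\lambda^{-1/(d-1)}\Lambda^C$. All selected pursuers follow their strategy with probability at least $e^{-C\kappa(\ln n)^2}\ge e^{-H/2}$. The first two steps of Case 1 still apply, because the centers are Poisson at each fixed time, the first $\tau$ steps of a round are i.i.d., and $H$ is smaller. Hence (E.1) holds again. ∎
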